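# Moreau Chain Rules at Every Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roulet and Harchaoui showed that, for small stepsizes, the Moreau gradient of a convex loss composed with a smooth layer is the Moreau gradient of a linear form of that layer. We ask for which layers the restriction on the stepsize can be dropped, and answer the question for all polynomial layers. The layer must be quadratic, and one integer, its *slack*, decides the rest. The chain rule holds at every stepsize if and only if the slack is nonnegative. The proximal subproblem is always free of spurious local minimizers if and only if the slack is positive. This gives a necessary and sufficient form of several hidden convexity theorems of quadratic programming. For the product of an $n\times r$ and an $r\times n$ matrix, the chain rule holds exactly when $r\ge 2n-1$, and the Moreau envelope is NP-hard to compute when $r\le 2n-n^\varepsilon$.

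## Introduction

We study the proximal step on the composition of a convex loss $h:\mathbb R^k\to\mathbb R$ with a layer $f:\mathbb R^d\to\mathbb R^k$,

$$\operatorname{env}(\gamma h\circ f)(w)=\inf_{u\in\mathbb R^d}\Big\{\gamma h(f(u))+\tfrac12\|u-w\|^2\Big\}.\tag{1}$$

The displacement $w-u$ at a minimizer is a *Moreau gradient*. Roulet and Harchaoui (2020) base their differentiable programming framework on a chain rule for it: the Moreau gradient of $\gamma h\circ f$ is that of $\lambda^\top f$, where $\lambda$ solves a concave maximization problem. Their Lemmas 2.1 and B.3 prove this when every candidate multiplier lies in

$$\Lambda_f=\{\lambda\in\mathbb R^k:\ \lambda^\top f+\tfrac12\|\cdot\|^2\text{ is strongly convex}\}.$$

This hypothesis makes (1) convex and, in general, forces $\gamma$ to be small. Since large steps are a main reason to use proximal methods, we ask: *for which layers does the chain rule hold at every stepsize?*

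Among polynomial layers, only quadratic ones can qualify. These include the bilinear operations through which weights enter a network. The answer is read on the boundary of $\Lambda_f$, where the Hessian of $\lambda^\top f+\frac12\|\cdot\|^2$ has a kernel. The slack compares the dimension of this kernel with the number of output directions it can move. For a homogeneous layer, the chain rule holds exactly when *the dimension of the kernel exceeds the number of nonzero principal curvatures of the boundary*.

The table summarizes the result. Its last column is for $f(A,B)=AB^\top$ with $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$.

| Slack | Chain rule for all $h,w,\gamma$ | Spurious local minimizers in (1) | Matrix product |
|---|---|---|---|
| negative | fails | occur | $r\le m+n-2$ |
| zero | holds | occur | $r=m+n-1$ |
| positive | holds | never occur | $r\ge m+n$ |

**Related work.** Absence of a duality gap in nonconvex quadratic programs is known in several cases:

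- one constraint (Moré, 1993), or two constraints in complex variables (Beck and Eldar, 2006);
- matrix variables with at least as many columns as there are constraints (Beck, 2007);
- dimension conditions, for trust regions with linear constraints (Jeyakumar and Li, 2014) and for polyhedral multiplier sets (Wang and Kılınç-Karzan, 2022).

The last work is the closest to ours. Wang and Kılınç-Karzan (2024) also characterize convex hull exactness of a single instance, under a facial assumption, by a condition imposed throughout its relaxation. Cifuentes et al. (2020) study the boundary of the set of exact instances. Our criterion concerns all instances built on a given layer. It is necessary and sufficient, and assumes neither polyhedrality nor symmetry. For the matrix product, counting constraints requires $r\ge mn$. The Bures formula (Bhatia et al., 2019) can be used to rule out a gap for $r\ge m+n$, but it does not give the threshold.

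Polyak (2001) proved that small balls have convex images at regular points of smooth maps, and Dymarsky (2016) studied the admissible radius for quadratic maps. We characterize the quadratic maps under which all balls have convex images. Eigenvalue multiplicities were tied to convexity by Gutkin et al. (2004), and to local minimizers of trust region problems by Martínez (1994).

We borrow three classical devices: second-order eigenvalue perturbation (Kato, 1966), the maximal rank argument of Flanders (1962), and the reflection step for trust region problems (Lucidi et al., 1998).

**Notations.** Norms are Euclidean, or Frobenius for matrices. We write $Df(u)$ for the Jacobian and $\nabla f(u)=Df(u)^\top$. The convex conjugate of $h$ is $h^*$, the pseudo-inverse of $M$ is $M^\dagger$, and the closure of a set $D$ is $\bar D$. The set of Moreau gradients of $g$ at $w$ is $\nabla\operatorname{env}(g)(w)$.

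## 1 The Chain Rule Beyond Small Stepsizes

### 1.1 Moreau Gradients by Duality

**Chain rule.** A *layer* is a continuous map $f:\mathbb R^d\to\mathbb R^k$. A *loss* is a proper closed convex function $h:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ that is bounded below. We absorb the stepsize into $h$ and write

$$G(u)=h(f(u))+\tfrac12\|u-w\|^2 .$$

The sublevel sets of $G$ are compact. We say that *the chain rule holds* for $(h,w)$ if

$$\operatorname{env}(h\circ f)(w)=\sup_{\lambda\in\mathbb R^k}\big\{\operatorname{env}(\lambda^\top f)(w)-h^*(\lambda)\big\}.\tag{2}$$

The inequality $\ge$ always holds, because $h(y)\ge\lambda^\top y-h^*(\lambda)$.

If $h$ is finite, the supremum is attained at some $\lambda^*$. Indeed, the dual objective is upper semicontinuous and at most $\lambda^\top f(w)-h^*(\lambda)$, which tends to $-\infty$ as $\|\lambda\|\to\infty$. Equality in (2) then forces $\lambda^*\in\partial h(f(u))$ at every minimizer $u$ of $G$, and

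$$\nabla\operatorname{env}(h\circ f)(w)\subset\nabla\operatorname{env}({\lambda^*}^\top f)(w).$$

This is the rule of Roulet and Harchaoui (2020).

**Classes of losses.** Let $D\subset\mathbb R^k$ be open and convex with $0\in\bar D$. Let $\mathcal H_D$ be the class of losses with $\operatorname{dom}h^*\subset\bar D$. The whole space gives all losses at all stepsizes. The ball of radius $\gamma\ell$ gives the $\ell$-Lipschitz losses at stepsize $\gamma$. The positive orthant gives the nondecreasing losses.

### 1.2 Slack of a Quadratic Layer

**Degenerate multipliers.** Let $f$ be quadratic, meaning polynomial of degree at most two, so that

$$f(u+z)=f(u)+Df(u)z+\tfrac12Q(z,z)$$

with $Q$ symmetric and bilinear. Let $Q_\lambda$ be the Hessian of $\lambda^\top f$, let $\beta(\lambda)$ be its smallest eigenvalue, and put $M_\lambda=I+Q_\lambda$. The function $\beta$ is continuous and positively homogeneous. Hence $\Lambda_f=\{\beta>-1\}$ and $\partial\Lambda_f=\{\beta=-1\}$. For $\lambda\in\partial\Lambda_f$ define

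$$E_\lambda=\ker M_\lambda,\qquad T_\lambda=\operatorname{span}\{Df(u)e:\ u\in\mathbb R^d,\ e\in E_\lambda\}.$$

Call $\lambda$ *regular* if $\dim E_\mu$ is constant for $\mu\in\partial\Lambda_f$ near $\lambda$. Regular points are dense in $\partial\Lambda_f$: by upper semicontinuity, any point that minimizes $\dim E_\mu$ over a relatively open set is regular. The *slack* is

$$s_D(f)=\inf\{\dim E_\lambda-\dim T_\lambda:\ \lambda\in D\cap\partial\Lambda_f\text{ regular}\},$$

with $\inf\emptyset=+\infty$. We write $s(f)$ when $D=\mathbb R^k$.

**Main result.** The small stepsize regime is the case where $D$ does not meet $\partial\Lambda_f$. The following theorem covers every case.

**Theorem 1.1.** *Let $f$ be quadratic.*

*(a) The chain rule holds for all $h\in\mathcal H_D$ and all $w$ if and only if $s_D(f)\ge0$.*

*(b) Every local minimizer of $G$ is global, for all $C^2$ losses $h\in\mathcal H_D$ and all $w$, if and only if $s_D(f)\ge1$. In that case, if $\nabla^2G(u)\succeq-\varepsilon I$ with $\varepsilon\ge0$, then*

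$$G(u)-G(z)\le\|\nabla G(u)\|\,\|z-u\|+\tfrac\varepsilon2\|z-u\|^2\quad\text{for all }z.\tag{3}$$

*In both parts, the counterexamples can be taken smooth and Lipschitz continuous.*

In particular, the chain rule holds for all $\ell$-Lipschitz losses at stepsize $\gamma$ exactly when

$$\gamma\ell\le\inf\{\|\lambda\|:\ \lambda\text{ regular},\ \dim E_\lambda<\dim T_\lambda\}.$$

The theorem is proved in Sec. 3, after the local analysis of Sec. 2.

## 2 Geometry of Degenerate Multipliers

Throughout this section, $f$ is quadratic, $\lambda$ is regular, $E=E_\lambda$ and $T=T_\lambda$.

**Isotropy of the kernel.** The smallest eigenvalue does not split near $\lambda$, so all directions in $E$ respond alike to a change of multiplier.

**Lemma 2.1.** *The function $\beta$ is smooth near $\lambda$. Put $\nu=\nabla\beta(\lambda)$.*

*(i) For $e,e'\in E$, we have $Q(e,e')=(e^\top e')\nu$. Moreover $\lambda^\top\nu=-1$ and $\nu\in T$.*

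*(ii) For $\mu\perp\nu$ and $e\in E$, we have $Q_\mu e\perp E$ and*
$$\big(\mu^\top\nabla^2\beta(\lambda)\mu\big)\|e\|^2=-2\,(Q_\mu e)^\top M_\lambda^\dagger\,Q_\mu e .$$

*(iii) For any $\mu$, if $Q_\mu e=0$ for one nonzero $e\in E$, then $Q_\mu$ vanishes on $E$.*

*Proof.* By homogeneity, the eigenvalue $\beta$ has constant multiplicity on a neighborhood of $\lambda$ in $\mathbb R^k$. This eigenvalue and its orthogonal eigenprojector $P$ are therefore smooth there. For $e\in E$, put $e(t)=P(\lambda+t\mu)e$ and $b(t)=\beta(\lambda+t\mu)$. Differentiating $(Q_\lambda+tQ_\mu)e(t)=b(t)e(t)$ at $0$ gives

$$Q_\mu e+M_\lambda\dot e=(\nu^\top\mu)\,e .$$

Taking the inner product with $e'\in E$ proves the first claim of (i). For a unit vector $e\in E$, it follows that $\lambda^\top\nu=e^\top Q_\lambda e=-1$ and $\nu=Df(e)e-Df(0)e\in T$.

Now let $\mu\perp\nu$. Then $Q_\mu e=-M_\lambda\dot e\perp E$, and a second differentiation gives $2Q_\mu\dot e+M_\lambda\ddot e=\ddot b\,e$. Its inner product with $e$ is $\ddot b\|e\|^2=-2\dot e^\top M_\lambda\dot e$, which is (ii).

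Finally, suppose $Q_\mu e=0$ with $e\neq0$. Then $\mu\perp\nu$ by (i), and $\mu^\top\nabla^2\beta(\lambda)\mu=0$ by (ii). Since $M_\lambda^\dagger$ is positive definite on $E^\perp$, applying (ii) to any $e'\in E$ gives $Q_\mu e'=0$. ∎

**Rank of the Jacobian on the kernel.** A family of linear maps can consist entirely of singular maps for reasons unrelated to dimension. Isotropy rules this out here, which is why a dimension count is also necessary.

**Lemma 2.2.** *There is a point $u$ at which $J=Df(u)|_E$ satisfies*
$$\lambda^\top J=0,\qquad\operatorname{rank}J=\min\{\dim E,\ \dim T-1\}.$$

*Proof.* Let $A(u):E\to T/\mathbb R\nu$ be the map induced by $Df(u)$, and choose $u$ to maximize its rank. Suppose that $A(u)$ is neither injective nor surjective. Pick a nonzero $e\in\ker A(u)$. Pick also a vector $\mu$ orthogonal to $\nu$ and to $Df(u)E$, but not to $T$.

We claim that $\mu^\top Q(z,e)=0$ for all $z$. Otherwise, the class of $Q(z,e)$ lies outside the range of $A(u)$. Let $e_1,\dots,e_p$ be mapped by $A(u)$ to a basis of that range. For small $t\ne0$, the vectors $A(u+tz)e_i$ together with

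$$t^{-1}A(u+tz)e=Q(z,e)\bmod\nu$$

are independent. This contradicts maximality.

Thus $Q_\mu e=0$, and $Q_\mu$ vanishes on $E$ by Lemma 2.1(iii). For all $z$ and all $e'\in E$ we obtain

$$\mu^\top Df(u+z)e'=\mu^\top Df(u)e'+z^\top Q_\mu e'=0.$$

So $\mu\perp T$, a contradiction. Hence $A(u)$ has the stated rank.

For $z\in E$, we have $Df(u+z)e'=Df(u)e'+(z^\top e')\nu$. Replacing $u$ by $u+z$ therefore leaves $A(u)$ unchanged, and a suitable $z$ gives $\lambda^\top J=0$. As $\nu\notin\lambda^\perp$, the maps $J$ and $A(u)$ then have the same rank. ∎

**Curvature.** For homogeneous layers, $\dim T$ can be read from the shape of $\Lambda_f$.

**Corollary 2.3.** *Let $f(u)=\frac12Q(u,u)$, and let $g$ be the number of nonzero principal curvatures of $\partial\Lambda_f$ at $\lambda$. Then, for every nonzero $e\in E$,*
$$\dim T=\operatorname{rank}Df(e)=g+1 .$$

*Proof.* Here $T^\perp=\{\mu:Q_\mu|_E=0\}$. By Lemma 2.1(iii), this equals $\{\mu:Q_\mu e=0\}=\ker\nabla f(e)$. By parts (i) and (ii), it is also the null space of the semidefinite form $\nabla^2\beta(\lambda)$ restricted to $\nu^\perp$. That form is a nonzero multiple of the second fundamental form of $\{\beta=-1\}$. Hence $\dim T^\perp=k-1-g$. ∎

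## 3 Chain Rules

### 3.1 Sufficiency

**Folded lines.** The slack involves only regular points, but its main consequence passes to limits.

**Lemma 3.1.** *Assume $s_D(f)\ge0$, and let $\lambda\in\bar D$ satisfy $\beta(\lambda)<-1$. For every $u$ there are a unit vector $e$ and a scalar $\alpha$ such that*
$$Q_\lambda e=\beta(\lambda)e,\qquad Df(u)e=\alpha\,Q(e,e).$$
*If $s_D(f)\ge1$, one can take $\alpha=0$.*

*Proof.* Take $\lambda_n\in D$ tending to $\lambda$. For large $n$, the point $\lambda_n/|\beta(\lambda_n)|$ lies in $D\cap\partial\Lambda_f$, because $D$ is open and convex with $0\in\bar D$. By density, there are regular points $\mu_n\in D$ tending to $\lambda/|\beta(\lambda)|$.

Let $\nu_n=\nabla\beta(\mu_n)$. The space $T_{\mu_n}/\mathbb R\nu_n$ has smaller dimension than $E_{\mu_n}$. So some unit vector $e_n\in E_{\mu_n}$ satisfies

$$Df(u)e_n=\alpha_n\nu_n=\alpha_nQ(e_n,e_n).$$

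If $s_D(f)\ge1$, then $T_{\mu_n}$ itself has smaller dimension than $E_{\mu_n}$, and we can take $\alpha_n=0$. The scalars $\alpha_n=-\mu_n^\top Df(u)e_n$ are bounded. A convergent subsequence of $(e_n,\alpha_n)$ gives the claim. ∎

Along such a direction,

$$f(u+te)=f(u)+(\alpha t+t^2/2)\,Q(e,e).\tag{4}$$

In particular $f(u-2\alpha e)=f(u)$.

**Differentiable losses.** Let $h\in\mathcal H_D$ be differentiable. Fix $u$ and put $\lambda=\nabla h(f(u))\in\bar D$. Since $f$ is quadratic,

$$G(u+z)=G(u)+\nabla G(u)^\top z+\tfrac12z^\top M_\lambda z+B(z),\tag{5}$$

where

$$B(z)=h(f(u+z))-h(f(u))-\lambda^\top\big(f(u+z)-f(u)\big)\ge0 .$$

Assume $s_D(f)\ge0$, and let $u$ minimize $G$. If $\beta(\lambda)<-1$, take $(e,\alpha)$ from Lemma 3.1. Then

$$G(u+te)-G(u)=\tfrac12\big(1+\beta(\lambda)\big)t^2+B(te).\tag{6}$$

By (4), the term $B(te)$ vanishes at $t=-2\alpha$, and it is $o(t^2)$ if $\alpha=0$. In either case, (6) is negative for some $t$, a contradiction.

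Hence $M_\lambda\succeq0$. The stationary point $u$ then minimizes $\lambda^\top f+\frac12\|\cdot-w\|^2$. As $h(f(u))=\lambda^\top f(u)-h^*(\lambda)$, identity (2) follows.

Next assume $s_D(f)\ge1$ and $h\in C^2$, and let $u$ be arbitrary. We have

$$\nabla^2G(u)=M_\lambda+Df(u)^\top\nabla^2h(f(u))\,Df(u).$$

If $\beta(\lambda)<-1$, Lemma 3.1 gives a unit vector with $e^\top\nabla^2G(u)e=1+\beta(\lambda)$. So $\nabla^2G(u)\succeq-\varepsilon I$ implies $M_\lambda\succeq-\varepsilon I$, and (5) gives (3). In particular, local minimizers are global.

**General losses.** For $h\in\mathcal H_D$, the smoothed losses

$$h_\eta(y)=\min_x\{h(x)+\|x-y\|^2/(2\eta)\}$$

are differentiable, belong to $\mathcal H_D$, and increase to $h$ as $\eta\downarrow0$. The next fact therefore completes the proof of sufficiency in Theorem 1.1.

**Fact 3.2.** *For any layer, if (2) holds at $w$ for every $h_\eta$, then it holds at $w$ for $h$.*

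*Proof.* Let $S$ be the right side of (2) for $h$. We may assume $S<\infty$. Since $h_\eta^*\ge h^*$, the compact sets $\{u:h_\eta(f(u))+\frac12\|u-w\|^2\le S\}$ are nonempty. They are nested, and any common point satisfies $G(u)\le S$. ∎

### 3.2 Necessity

**A degenerate instance.** Fix a regular $\lambda\in D$. Take $E,T,\nu,u,J$ from Sec. 2 and define

$$w=u+\nabla f(u)\lambda,\qquad y_0=f(u)+\nu/2,\qquad R^2=\|u-w\|^2+1.$$

Since $\lambda^\top J=0$, we have $u-w\perp E$. Direct expansion gives

$$\lambda^\top\big(f(u+z)-y_0\big)+\tfrac12\|u+z-w\|^2=\tfrac12R^2+\tfrac12z^\top M_\lambda z\qquad(z\in\mathbb R^d),\tag{7}$$

$$f(u+z)-y_0=Jz+\tfrac12(\|z\|^2-1)\nu\qquad(z\in E).\tag{8}$$

For a unit vector $e\in E$, the points $u\pm e$ are at distance $R$ from $w$, and their images are $y_0\pm Je$.

**Smooth losses.** Let $\chi$ be a $C^\infty$ convex function that is constant near $-\infty$ and satisfies $\chi(t)=t$ for $t\ge0$. Choose $\eta>0$ so that $D$ contains the ball of radius $\eta$ around $\lambda$. For an orthogonal projector $\Pi$, set

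$$h_\Pi(y)=\chi\Big(\lambda^\top(y-y_0)+\eta\big(\sqrt{1+\|\Pi(y-y_0)\|^2}-1\big)\Big).$$

This is a smooth Lipschitz loss. As $0\le\chi'\le1$, its gradients lie in $\bar D$, so $h_\Pi\in\mathcal H_D$. Moreover $h_\Pi(y_0)=0$ and

$$h_\Pi(y)\ge\lambda^\top(y-y_0),\quad\text{strictly unless }\Pi(y-y_0)=0.\tag{9}$$

**Lemma 3.3.** *Suppose $\dim E<\dim T$. Then the closed ball of radius $R$ around $w$ has a nonconvex image. The chain rule fails at $w$ for every loss such that $h(y_0)=0$ and $h(y)>\lambda^\top(y-y_0)$ for $y\ne y_0$. In particular, it fails for $h_I$.*

*Proof.* By Lemma 2.2, $J$ is injective. Its range does not contain $\nu$, so (8) shows that $y_0\notin f(u+E)$. By (7), every preimage of $y_0$ is then at distance greater than $R$ from $w$. Yet $y_0$ is the midpoint of the two points $f(u\pm e)$. This proves the first claim.

For a loss as stated, (7) gives $G(u+z)\ge\frac12R^2$. Equality would require both $z\in E$ and $f(u+z)=y_0$, which is impossible. Sublevel sets being compact, $\operatorname{env}(h\circ f)(w)>\frac12R^2$.

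For any $\mu$, averaging over the points $u\pm e$ gives $\operatorname{env}(\mu^\top f)(w)\le\mu^\top y_0+\frac12R^2$. Also $h^*(\mu)\ge\mu^\top y_0$. So the right side of (2) is at most $\frac12R^2$. ∎

**Lemma 3.4.** *Suppose $\dim E\le\dim T$. Then, for some $\Pi$ and some base point near $w$, the proximal objective of $h_\Pi\circ f$ has a local minimizer that is not global.*

*Proof.* By Lemma 2.2, $\dim\ker J\le1$. Choose a unit vector $e\in E$ with $\ker J\subset\mathbb Re$, and let $\Pi$ have kernel $\mathbb RJe$. By (7) and (9), $G\ge\frac12R^2$, with equality at $u\pm e$.

Equality at $u+z$ requires $z\in E$ and $Jz+\frac12(\|z\|^2-1)\nu\in\mathbb RJe$. Multiplying by $\lambda^\top$ gives $\|z\|=1$. Then $Jz\in\mathbb RJe$, so $z=\pm e$. Thus $G$ has exactly two global minimizers.

Replacing $w$ by $w+\delta e$ changes $G(u+z)$ by $-\delta e^\top z$, up to a constant. For small $\delta>0$, the new objective attains its minimum over the ball $\|z+e\|\le\frac12$ at an interior point. The value there is at least $\frac12R^2+\frac\delta2$, whereas the value at $z=e$ is $\frac12R^2-\delta$. ∎

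Lemmas 3.3 and 3.4 complete the proof of Theorem 1.1.

### 3.3 Polynomial Layers

The augmented Moreau gradient of Roulet and Harchaoui (2020), which underlies target propagation, corresponds to the squared losses $\frac\kappa2\|\cdot-y\|^2$. These losses already detect every failure. Define

$$V_w(y)=\inf\{\tfrac12\|u-w\|^2:\ f(u)=y\}.$$

**Corollary 3.5.** *For a polynomial layer $f$, the following are equivalent.*

1. *The chain rule holds for all losses and all $w$.*
2. *The chain rule holds for all squared losses and all $w$.*
3. *The function $V_w$ is convex for every $w$.*
4. *The layer is quadratic and maps every closed ball onto a convex set.*
5. *The layer is quadratic and $s(f)\ge0$.*

*Proof.* Clearly 1 implies 2. Assuming 2, Fact 3.2 applied to the indicator of $\{y\}$ gives

$$V_w(y)=\sup_\lambda\{\operatorname{env}(\lambda^\top f)(w)-\lambda^\top y\},$$

which is convex in $y$. These two steps hold for any layer.

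Assume 3. Images of closed balls are sublevel sets of the functions $V_w$, so they are convex. For $\|u\|\ge1$, convexity and $V_0(f(0))=0$ give

$$V_0\Big(f(0)+\frac{f(u)-f(0)}{\|u\|^2}\Big)\le\frac12 .$$

The argument of $V_0$ thus lies in the image of the unit ball, which is bounded. So $f(u)=O(\|u\|^2)$ and $f$ is quadratic, which proves 4.

Lemma 3.3 shows that 4 implies 5, and Theorem 1.1 shows that 5 implies 1. ∎

Products of three or more weight matrices therefore fail at every width.

We do not classify nonpolynomial layers, but condition 3 remains necessary for them. For example, it excludes $f(a,b)=\sum_{j=1}^ra_j\max\{b_j,0\}$ at every width $r$. Take the base point $w$ with $(a_1,b_1)=(8,-1)$ and all other entries zero. Then $V_w(0)=0$ and $V_w(8)\le2$. Reaching the value $\frac12$ requires $b_1>0$ or $\sum_{j\ge2}|a_jb_j|\ge\frac12$. Hence $V_w(\frac12)\ge\frac12$, and $V_w$ is not convex.

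## 4 Lagrangian Viewpoint

Theorem 1.1 also applies to quadratically constrained programs with indefinite objectives. Let $q:\mathbb R^d\to\mathbb R$ and $f$ be quadratic. Let $K$ be a pointed closed convex cone with polar $K^\circ$, and consider

$$\inf_u\{q(u)-c^\top u:\ f(u)-y\in K\}.\tag{10}$$

This covers any mixture of equality and inequality constraints. We make the usual assumption that $\nabla^2(q+\lambda_0^\top f)\succ0$ for some $\lambda_0\in K^\circ$. Define $E_\lambda$, $T_\lambda$ and regularity as before, now on the boundary of $\{\lambda:M_\lambda\succ0\}$ with $M_\lambda=\nabla^2(q+\lambda^\top f)$.

**Corollary 4.1.** *Problem (10) and its Lagrangian dual have the same value in $(-\infty,+\infty]$ for all $(c,y)$ if and only if $\dim E_\lambda\ge\dim T_\lambda$ at every regular $\lambda\in\operatorname{int}K^\circ$. If this condition fails and $Df$ is surjective at some point, then some feasible instance has a gap.*

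*Proof.* After a linear change of variables,

$$q(u)+\lambda_0^\top f(u)-c^\top u=\tfrac12\|u-w\|^2+\text{const},$$

where $c\mapsto w$ is a bijection. Put $h(x)=-\lambda_0^\top(x-y)$ for $x-y\in K$, and $h(x)=+\infty$ otherwise. This is a nonnegative loss in $\mathcal H_D$ for $D=\operatorname{int}K^\circ-\lambda_0$. Identity (2) for $h$ is strong duality for (10), with multipliers shifted by $\lambda_0$.

Sufficiency is now Theorem 1.1(a). For $\lambda\in D$ and $x\ne y$, we have $h(x)>\lambda^\top(x-y)$. Lemma 3.3 with $y=y_0$ therefore gives necessity. The last claim is proved in Appendix A. ∎

**Earlier criteria.** Since $\dim T_\lambda\le k$, the condition holds whenever all kernels have dimension at least $k$. This recovers strong duality for one constraint, for two constraints in complex variables, and for matrix variables with $k$ columns.

On a flat part of the boundary, Lemma 2.1(ii) gives $T_\lambda=\mathbb R\nu+Df(0)E_\lambda$. The criterion then becomes a dimension condition of the type given by Wang and Kılınç-Karzan (2022). The corollary shows that it only needs checking on facets, and that it is necessary for exactness at all $(c,y)$.

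## 5 Slack in Closed Form

**Wide layers.** Let $f(u_1,\dots,u_r)=\sum_{j=1}^rf_0(u_j)$ with $f_0$ quadratic. Then $\Lambda_f$, its regular points and the spaces $T_\lambda$ are those of $f_0$, while $\dim E_\lambda$ is multiplied by $r$. Theorem 1.1 thus gives the exact width needed for any quadratic unit.

**Corollary 5.1.** *For $f(A,B)=AB^\top$ with $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$,*
$$s(f)=r-(m+n-1).$$
*If $r<m+n-1$, the chain rule holds for all $\ell$-Lipschitz losses at stepsize $\gamma$ if and only if $\gamma\ell\le1$.*

*Proof.* The unit is $f_0(a,b)=ab^\top$, for which

$$M_\lambda=\begin{pmatrix}I&\lambda\\ \lambda^\top&I\end{pmatrix}.$$

So $\Lambda_f$ is the open unit ball of the spectral norm. Boundary matrices with a simple top singular value form a dense open subset of the boundary, and are therefore exactly the regular points.

At such a point, with top singular vectors $p$ and $q$, the kernel for $f_0$ is $\mathbb R(p,-q)$. The space $T_\lambda=\{pb^\top-aq^\top:a\in\mathbb R^m,\ b\in\mathbb R^n\}$ has dimension $m+n-1$. The smallest Frobenius norm of a regular point is $1$, attained at rank one. ∎

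At $w=0$, problem (1) is a convex nuclear norm problem as soon as $r\ge\min\{m,n\}$. For square products, allowing an arbitrary base point almost doubles the required width.

**Convolutions.** Replace the entries of $A$ and $B$ by signals of length $N$, and multiplication by circular convolution. The Fourier transform splits the layer into independent real or complex matrix products, up to scalar factors.

At a regular point only one block is degenerate, since otherwise shrinking one degenerate block would lower the kernel dimension. A complex block doubles both real dimensions in the proof above. The threshold is therefore $m+n-1$ hidden channels, whatever the length $N$.

**Generic measurements.** Let $f(U)=(\frac12\operatorname{tr}U^\top A_iU)_{i=1}^k$, with $U\in\mathbb R^{n\times r}$ and $A_i$ symmetric. Corollary 2.3, applied to one column, gives $s(f)\ge r-\min\{k,n\}$.

Equality holds for almost every $(A_1,\dots,A_k)$. Indeed, the eigenvalue of $A_1$ of largest modulus is then simple and nonzero. Its eigenvector $e$ spans the one-column kernel at a regular point on the first coordinate axis. The vectors $A_1e,\dots,A_ke$ have rank $\min\{k,n\}$ for almost every choice of the other matrices.

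For $k\le n$, the condition $r\ge k$ of Beck (2007) is thus necessary for almost every layer. At $w=0$, a width of about $\sqrt{2k}$ suffices (Pataki, 1998).

## 6 Computing Moreau Gradients

### 6.1 Nonnegative Slack

For quadratic $f$, the inequality $\operatorname{env}(\lambda^\top f)(w)\ge t$ is equivalent to

$$\begin{pmatrix}M_\lambda&\nabla f(w)\lambda\\ (\nabla f(w)\lambda)^\top&2(\lambda^\top f(w)-t)\end{pmatrix}\succeq0 .$$

When $s(f)\ge0$, the Moreau envelope is therefore the value of an explicit convex program. For quadratic losses this is a semidefinite program. When $s(f)\ge1$, inequality (3) shows that it also suffices to find an approximate second-order stationary point of (1).

At almost every base point, the small stepsize formula holds unchanged.

**Lemma 6.1.** *Let $s(f)\ge0$ and let $h$ be a differentiable loss. For almost every $w$, the dual maximizer $\lambda^*$ lies in $\Lambda_f$, and*
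$$\nabla\operatorname{env}(h\circ f)(w)=\nabla\operatorname{env}({\lambda^*}^\top f)(w)=\{M_{\lambda^*}^{-1}\nabla f(w)\lambda^*\}.$$

*Proof.* The function

$$\Psi(w)=\sup_u\{w^\top u-h(f(u))-\tfrac12\|u\|^2\}$$

is finite and convex. By Alexandrov's theorem, it has a second-order expansion at almost every $w$. Fix such a point. Minimizers of $G$ are subgradients of $\Psi$ at $w$, so there is only one, say $u$. For some $C>0$, all small $p$ and all $z$,

$$G(u+z)-G(u)\ge p^\top(u+z)-\Psi(w+p)+\Psi(w)\ge p^\top z-C\|p\|^2 .$$

Taking $p=z/(2C)$ shows that $G$ grows quadratically near $u$.

By Secs. 1.1 and 3.1, $\lambda^*=\nabla h(f(u))$ and $\beta(\lambda^*)\ge-1$. If equality held, we could apply Lemma 3.1 to $2\lambda^*$. Then (6) would give either a second minimizer $u-2\alpha e$ or growth $o(t^2)$ along $e$. Both are excluded. So $M_{\lambda^*}\succ0$, and the formula is the stationarity condition. ∎

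### 6.2 Computational Complexities

For the matrix product, the duality threshold is also the computational threshold, up to lower-order terms. Hardness at rank one is known (Gillis and Glineur, 2011). The next result shows that it persists well beyond $r=n$, where the rank constraint disappears.

**Theorem 6.2.** *Fix $\varepsilon\in(0,1)$ and widths $1\le r(n)\le2n-n^\varepsilon$ computable in polynomial time. Let $f(A,B)=AB^\top$ with $A,B\in\mathbb R^{n\times r(n)}$. Given $w$ and a convex quadratic loss $h$, both with polynomially bounded integer data, it is NP-hard to approximate $\operatorname{env}(h\circ f)(w)$ within $1/3$.*

The slack inspects every part of $\partial\Lambda_f$. Unless P = NP, no equivalent criterion can be evaluated efficiently for all layers.

**Lemma 6.3.** *Deciding whether a rational quadratic layer satisfies $s(f)\ge0$ is co-NP-hard.*

Both statements are proved in Appendix B.

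# Appendix

Appendix A completes the proof of Corollary 4.1. Appendix B contains the two reductions.

## A Feasible Instances with a Gap

We keep the normalization and the loss $h$ from the proof of Corollary 4.1. Let $\lambda\in D$ be regular with $\dim E_\lambda<\dim T_\lambda$. Choose $u$ such that $Df(u)$ is surjective and the map $A(u)$ from the proof of Lemma 2.2 is injective. This is possible because each condition holds outside a proper algebraic set. Put

$$y=f(u),\qquad w_t=u+t\nabla f(u)\lambda .$$

At $w_1$, the function $\lambda^\top(f-y)+\frac12\|\cdot-w_1\|^2$ is minimal exactly on $u+E_\lambda$. It lies below $G$, with equality only where $f=y$. By injectivity of $A(u)$, the only point of $u+E_\lambda$ with $f=y$ is $u$. So $u$ is the unique solution at $w_1$, and solutions $u_t$ at $w_t$ tend to $u$ as $t\downarrow1$.

Suppose there is no gap along a sequence $t\downarrow1$. The image of a bounded neighborhood of $u$ contains a ball around $y$. Hence the dual objective tends to $-\infty$ at infinity and has a maximizer $\mu_t$. Then

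$$M_{\mu_t}\succeq0,\qquad w_t=u_t+\nabla f(u_t)\mu_t,\qquad\mu_t\in\partial h(f(u_t)).$$

As $\nabla f(u)$ is injective, $\mu_t\to\lambda$. So eventually $\mu_t\in D$, and the last inclusion forces $f(u_t)=y$.

The map $(z,\mu)\mapsto(z+\nabla f(z)\mu,\ f(z))$ has an invertible derivative at $(u,\lambda)$, because $Df(u)$ is surjective and $M_\lambda$ is positive definite on $\ker Df(u)$. It sends both $(u_t,\mu_t)$ and $(u,t\lambda)$ to $(w_t,y)$. Hence $\mu_t=t\lambda$ for $t$ near $1$. This contradicts $M_{\mu_t}\succeq0$. ∎

## B Reductions

**Proof of Theorem 6.2.** Given triples in $\{1,\dots,p\}$ with $p\ge3$, it is NP-complete to decide whether some two-coloring leaves no triple monochromatic (Lovász, 1973). Choose $n$ polynomial in $p$ with $n^\varepsilon\ge2p$. We can then write $r(n)=1+r_1+r_2$ with $0\le r_1,r_2\le n-p$.

Let $A_1$ and $B_1$ be the first $p$ rows of $A$ and $B$. Let $A_2$ be the next $r_1$ rows of $A$, and $B_2$ the next $r_2$ rows of $B$. Split the columns into groups of sizes $1,r_1,r_2$:

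$$A_1=[a,\ A',\ A''],\qquad B_1=[b,\ B',\ B''].$$

Put $C=100p^2$. The base point $w$ has $A_2=C[0,I,0]$, $B_2=C[0,0,I]$, and all other rows zero. With $Y=A_1B_1^\top$, the loss is

$$C^2\Big(\sum_{i=1}^p(Y_{ii}-1)^2+\sum_{\text{triples }i<j<l}(Y_{ij}+Y_{jl}+Y_{li}+1)^2+\|A_1B_2^\top\|^2+\|A_2B_1^\top\|^2\Big).$$

It is a convex quadratic function of $AB^\top$.

If $\sigma\in\{\pm1\}^p$ is a valid coloring, set $a=b=\sigma$ and leave all other entries at the base point. The loss vanishes, so the envelope is at most $p$.

Conversely, suppose $G(A,B)\le p+1$. The squared distance to $w$ is at most $2p+2$, and each residual in the loss has norm at most $1/4$. Hence

$$C\|A''\|\le\|A_1B_2^\top\|+2p+2\le3p,$$

and likewise $C\|B'\|\le3p$. Since $\|A'\|$ and $\|B''\|$ are at most $p$,

$$\|Y-ab^\top\|\le6p^2/C=0.06 .$$

It follows that $a_ib_i>0$ for all $i$, and $a_ib_j+a_jb_l+a_lb_i<0$ for every triple. The signs of $a$ therefore form a valid coloring.

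So the envelope is at most $p$ if a valid coloring exists, and exceeds $p+1$ otherwise. ∎

**Proof of Lemma 6.3.** Given a connected graph on $k\ge3$ vertices and an integer $N\ge1$, it is NP-complete to decide whether some cut has at least $N$ edges (Garey and Johnson, 1979). Choose a rational $c>0$ of polynomial size with $4(N-1)<c^2<4N$. Let $S$ be the signed vertex–edge incidence matrix divided by $c$. For $x,x'\in\mathbb R^k$, $a\in\mathbb R$, and $b$ indexed by the edges, define

$$f_i(x,x',a,b)=\tfrac12(x_i^2-x_i'^2)+a\,(Sb)_i .$$

Then $\Lambda_f=\{\lambda:\|\lambda\|_\infty<1,\ \|S^\top\lambda\|<1\}$. The maximum of $\|S^\top\lambda\|^2$ on the closed cube is $4/c^2$ times the size of a maximum cut.

If every cut has fewer than $N$ edges, this maximum is less than $1$. The regular points are then the relative interiors of the facets of the cube, where $\dim E_\lambda=\dim T_\lambda=1$. So $s(f)=0$.

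Otherwise, some $\lambda$ in the open cube has $\|S^\top\lambda\|=1$. There $\dim E_\lambda=1$, so $\lambda$ is regular. The space $T_\lambda$ is the range of $S$, which has dimension $k-1\ge2$. So $s(f)<0$. ∎
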